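\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\title{A short proof of the approximation guarantee\\ for two-row quadrilateral cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Relaxed Corner Polyhedron (RCP) with two integer variables is cut out by inequalities from maximal lattice-free splits, triangles and quadrilaterals. Awate's theorem states that the quadrilateral inequalities alone approximate it within a factor of 1.71. Awate, Cornu\'ejols, Guenin and Tun\c{c}el later lowered the factor to 1.5. We give a short proof of the factor 1.5 whose one numerical estimate is $u+1/u\ge 2$. As a supplement, we use the same coordinates to show that the best possible factor is $(1+\sqrt2)/2$.
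\end{abstract}

\section{Introduction}

A corner polyhedron (Gomory~\cite{Gom}) arises from a mixed-integer linear program in tableau form when the sign constraints on the basic variables are discarded. Andersen \emph{et al.}~\cite{ALWW} studied the case of two integer basic variables and continuous nonbasic variables. Given $f\in\mathbb Q^2\setminus\mathbb Z^2$ and $r_1,\dots,r_k\in\mathbb Q^2\setminus\{0\}$, this leads to the Relaxed Corner Polyhedron (RCP)
\[
R=R_f(r_1,\dots,r_k)=\operatorname{Conv}\Big\{s\in\mathbb R^k_+ : f+\sum_{j=1}^k r_js_j\in\mathbb Z^2\Big\}.
\]

A convex set is lattice-free if its interior contains no integer point. We write MLF for maximal lattice-free. A convex set $B$ with $f$ in its interior has the gauge $\psi_B(r)=\inf\{\lambda>0: f+r/\lambda\in B\}$, which is convex and positively homogeneous. If $B$ is given by finitely many inequalities $n_l\cdot x\le\beta_l$ with $n_l\neq 0$, then
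\begin{equation}\label{gauge}
\psi_B(r)=\max\Big\{0,\ \max_l\frac{n_l\cdot r}{\beta_l-n_l\cdot f}\Big\}.
\end{equation}
The \emph{cut} of $B$ is the inequality $\sum_j\psi_B(r_j)s_j\ge1$. We take only two results from the literature on these cuts.

\begin{theorem}[Lov\'asz~\cite{Lov}]\label{lovasz}
A planar MLF convex set with nonempty interior is a triangle, a quadrilateral, or a split $\{x:\pi_0\le\pi\cdot x\le\pi_0+1\}$ with $\pi\in\mathbb Z^2$ primitive and $\pi_0\in\mathbb Z$. Each of its edges has an integer point in its relative interior.
\end{theorem}

\begin{theorem}[Andersen \emph{et al.}~\cite{ALWW}, Borozan and Cornu\'ejols~\cite{BC}]\label{hull}
$R$ is the set of $s\in\mathbb R^k_+$ that satisfy the cuts of all MLF convex sets with $f$ in their interior.
\end{theorem}

The quadrilateral closure $Q=Q_f(r_1,\dots,r_k)$ is the set of $s\in\mathbb R^k_+$ that satisfy the cuts of all MLF quadrilaterals with $f$ in their interior. Thus $R\subseteq Q$. As in \cite{Awate,BBCM}, $\alpha R$ denotes the relaxation $\{s:\alpha s\in R\}$. Let $\alpha_Q$ be the infimum of those $\alpha\ge1$ for which $Q\subseteq\alpha R$ holds for all $f,r_1,\dots,r_k$.

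\section{Our Contribution}

Section 3 concerns the main theorem of Awate~\cite[Theorem 3.5 and Corollary 3.6]{Awate}, which gives $\alpha_Q\le1.71$. The strongest form known to us is $\alpha_Q\le1.5$, due to Awate, Cornu\'ejols, Guenin and Tun\c{c}el~\cite{ACGT}. We give a short proof of this stronger form, starting from Theorems \ref{lovasz} and \ref{hull}. The whole proof is in Section 3.2.

Section 4 is a supplement, on which Section 3 does not depend. The best lower bound known to us is $\alpha_Q\ge1.125$, also from \cite{ACGT}. We close the gap by showing that $\alpha_Q=(1+\sqrt2)/2\approx1.207$. We have not found this value in the literature.

\section{Upper bound for the quadrilateral closure}

\subsection{Existing bounds of 2, 1.71 and 1.5}

Basu \emph{et al.}~\cite{BBCM} proved $\alpha_Q\le2$. They use a theorem of Goemans~\cite{Goe} to pass to the facets of $R$, and limit arguments to dispose of splits and of the triangles of Types 1 and 2 in the classification of Dey and Wolsey~\cite{DW}. For a Type-3 triangle, they reduce to three corner rays using the facet characterization of \cite{CM}. They then bound a linear program built from two auxiliary triangles.

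Awate~\cite{Awate} added a third auxiliary triangle. The value of the resulting program depends on three slopes and the two coordinates of $f$. It is estimated in one region for $f$, and a bound from \cite{BBCM} is quoted for the rest. As we recall it, the proof of 1.5 in \cite{ACGT} keeps this program and minimizes its value region by region. We have rechecked the statement of that result, but not the text of its proof.

Several of our ingredients come from this work. Lemma~\ref{square} merges the limit arguments of \cite{BBCM}, and is close to the link between quadrilateral cuts and cross cuts found by Dash \emph{et al.}~\cite{DDG}. Lemma~\ref{normal} is the normal form of \cite{BBCM}, written in barycentric coordinates in the spirit of Hurkens~\cite{Hur}. Our three auxiliary triangles are Awate's, and our weights correspond to the dual solution in \cite{Awate}.

The new step is Lemma~\ref{key}. It replaces the five-parameter minimization by the observation that two of the weights are at least $u$ and $1/u$ for some $u>0$. We also compare gauges at every point, so we need no facet characterization, corner rays or linear program.

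\subsection{Our proof of the bound 1.5}

\begin{theorem}\label{main}
For every MLF convex set $B$ with $f$ in its interior and every $s\in Q$,
\[
\sum_{j=1}^k\psi_B(r_j)s_j\ge\frac23 .
\]
\end{theorem}

The constant in \cite{Awate} is $0.586$. By Theorem~\ref{hull}, we obtain the following.

\begin{corollary}
$Q_f(r_1,\dots,r_k)\subseteq1.5\,R_f(r_1,\dots,r_k)$.
\end{corollary}

Call a function $\psi$ \emph{$Q$-valid} if $\sum_j\psi(r_j)s_j\ge1$ for all $s\in Q$. This property is preserved by convex combinations, by pointwise limits and by increasing $\psi$. We must show that $\frac32\psi_B$ is $Q$-valid. A \emph{unit parallelogram} is one with integer vertices and area 1.

\begin{lemma}\label{square}
Let $B$ be a closed convex set with $f$ in its interior. If the vertices of a unit parallelogram lie on the boundary of $B$, then $\psi_B$ is $Q$-valid.
\end{lemma}

\begin{proof}
Choose lattice coordinates in which the parallelogram is $[0,1]^2$. For each corner $c$, let $O_c$ be the closed quadrant containing $d_c=2c-(1,1)$. Since $B$ contains the square, supporting lines at the corners give four inequalities that hold on $B$:
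\begin{equation}\label{four}
n_c\cdot(x-c)\le0,\qquad 0\ne n_c\in O_c .
\end{equation}
Let $B_\varepsilon$ be defined by these inequalities with $n_c+\varepsilon d_c$ in place of $n_c$.

For $\varepsilon>0$ the normals lie in the four open quadrants. Hence $B_\varepsilon$ is bounded, and each corner satisfies the other three inequalities strictly. So $B_\varepsilon$ is a quadrilateral with an integer point in the relative interior of each edge. Every integer point lies in some $c+O_c$, and therefore not in the interior of $B_\varepsilon$. Thus $B_\varepsilon$ is an MLF quadrilateral. It has $f$ in its interior for small $\varepsilon$, and \eqref{gauge} gives $\psi_{B_\varepsilon}\to\psi_{B_0}\le\psi_B$ as $\varepsilon\to0$.
\end{proof}

Quadrilaterals need no argument. Lemma~\ref{square} covers splits and all MLF triangles that contain a unit parallelogram. So let $T$ be an MLF triangle that contains none. Indices are taken modulo 3.

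\begin{lemma}\label{normal}
There is a lattice triangle $e_1e_2e_3$ of area $\frac12$ in whose barycentric coordinates $(x_1,x_2,x_3)$, with $x_1+x_2+x_3=1$, we have
\begin{equation}\label{T}
T=\{x:\ x_{i+1}+t_ix_i\ge0\ \text{ for } i=1,2,3\},\qquad 0<t_1,t_2,t_3<1 .
\end{equation}
\end{lemma}

\begin{proof}
Pick integer points $e_1,e_2,e_3$, one in the relative interior of each edge. All other points of their convex hull are interior to $T$, so this hull has area $\frac12$ by Pick's formula. The inequality of the edge through $e_{i+2}$ is strict at $e_i$ and $e_{i+1}$. Hence it reads $x_{i+1}+t_ix_i\ge0$ with $t_i>0$.

The point $q_i=e_i+e_{i+1}-e_{i+2}$ forms a unit parallelogram with $e_1,e_2,e_3$, so $q_i\notin T$. At $q_i$ the three left-hand sides equal
\begin{equation}\label{q}
1+t_i,\qquad t_{i+1}-1,\qquad 1-t_{i+2}.
\end{equation}
Thus $t_{i+1}\ge1$ forces $t_{i+2}>1$, and the $t_i$ are all below 1 or all above 1. In the second case, exchanging $e_1$ and $e_2$ replaces them by their reciprocals.
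\end{proof}

Put $p_i=t_i(1-t_{i+1})\in(0,1)$. For $x\in T$, two of the inequalities in \eqref{T} give
\begin{equation}\label{chain}
1-x_i\;=\;x_{i+1}+x_{i+2}\;\ge\;(1-t_{i+1})x_{i+1}\;\ge\;-p_ix_i .
\end{equation}
Both are tight at a vertex $v_i$ of $T$, whose $i$-th coordinate is therefore $1/(1-p_i)>1$. Define
\[
g_i(x)=\Big(\frac1{p_i}-1\Big)(1-x_i).
\]
By \eqref{chain}, $g_i\ge-1$ on $T$. We write $u^+=\max\{u,0\}$ and $u^-=\max\{-u,0\}$.

\begin{lemma}\label{key}
Every $x\in T$ satisfies $\sum_i g_i(x)^-\le1$ and $\sum_i g_i(x)^+\ge2$.
\end{lemma}

\begin{proof}
Case 1: some coordinate is at least 1, say $x_1\ge1$. Then \eqref{chain} gives $x_2\le0$ for $i=1$, and $1-x_3\ge1-t_1$ for $i=3$. Hence
\[
g_2(x)\ge\frac1{t_2(1-t_3)}-1\ge\frac{t_3}{1-t_3},
\qquad
g_3(x)\ge\frac1{t_3}-(1-t_1)\ge\frac{1-t_3}{t_3}.
\]
These two bounds are positive and reciprocal, so their sum is at least 2. Since $g_1(x)\ge-1$, both claims follow.

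Case 2: $x$ lies in the polygon $H=\{x\in T: x_1,x_2,x_3\le1\}$. On $H$ the first sum is zero. The second is affine, so it is smallest at a vertex of $H$. No vertex of $T$ lies in $H$, so every vertex of $H$ has a coordinate equal to 1 and falls under Case 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It remains to treat $B=T$ as in \eqref{T}. Put $w_i=g_i(f)^+$ and $W=w_1+w_2+w_3$. By Lemma~\ref{key}, $W\ge2$.

Let $T_i$ be obtained from \eqref{T} by changing $t_{i+1}$ to 1. This turns one inequality into $x_i\le1$ and keeps the other two. The points $e_1,e_2,e_3$ lie on the boundary of $T_i$, and by \eqref{q} so does $q_i$. If $w_i>0$, then $f_i<1$, so $f$ is interior to $T_i$ and $\psi_{T_i}$ is $Q$-valid by Lemma~\ref{square}. For such $i$ and all $x\in T$, \eqref{gauge} gives
\[
\psi_{T_i}(x-f)\le\max\Big\{1,\frac{x_i-f_i}{1-f_i}\Big\}=1+\frac{g_i(x)^-}{w_i}.
\]
By Lemma~\ref{key}, the $Q$-valid function $\psi=\sum_{i:\,w_i>0}\frac{w_i}{W}\psi_{T_i}$ therefore satisfies
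\[
\psi(x-f)\le1+\frac1W\sum_i g_i(x)^-\le\frac32\qquad\text{for all }x\in T.
\]
By positive homogeneity $\psi\le\frac32\psi_T$, so $\frac32\psi_T$ is $Q$-valid.
\end{proof}

\section{The exact factor for the quadrilateral closure}

Other auxiliary sets, at the cost of a longer argument, give the optimal constant.

\begin{theorem}\label{exact}
$\alpha_Q=(1+\sqrt2)/2$.
\end{theorem}

Let $T$ be any triangle of the form \eqref{T}, and let $S_m$ be the open strip $0<x_m<1$. Then
\begin{equation}\label{strips}
y\in\operatorname{int}T,\quad y_m<1\qquad\Longrightarrow\qquad y\in S_m\cup S_{m+1}.
\end{equation}
Indeed, if $y_m\le0$, then \eqref{T} gives $y_{m+1},y_{m+2}>0$, and \eqref{chain} gives $y_{m+1}<1$. In particular, every triangle of the form \eqref{T} is lattice-free.

For $f\in T$ put
\[
a_i=\frac{1-f_i}{p_i},\qquad b_i=\frac{t_{i+2}(1-f_{i+1})}{1-t_{i+2}},\qquad
\omega_i=\max\{a_i,b_i\},\qquad\Omega=\omega_1+\omega_2+\omega_3 .
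\]
By Case 1 of Lemma~\ref{key}, at most one coordinate of $f$ is at least 1, so each $\omega_i$ is positive. By \eqref{chain}, $f_{i+1}\le t_ia_i$.

\begin{lemma}\label{better}
Let $f$ be interior to $T$. For each $i$ there is a $Q$-valid gauge $\phi_i$ with $\phi_i(x-f)\le1+x_i/\omega_i$ for all $x\in T$.
\end{lemma}

\begin{proof}
Take $i=1$. Let $K$ be the convex set of points $y=z+\delta f$, where $z\in\mathbb R^3$ satisfies the three homogeneous inequalities in \eqref{T}, $\delta=1-z_1-z_2-z_3$, and $z_1<\omega_1\delta$. For $x\in T$ and $\lambda>(1+x_1/\omega_1)^+$, the choice $z=x/\lambda$ gives $f+(x-f)/\lambda\in K$. So $f$ is interior to $K$, and $\psi_K(x-f)\le(1+x_1/\omega_1)^+$ on $T$.

For $y\in K$, the inequalities on $z$ give
\[
1-y_1\ge p_1(a_1\delta-z_1),\qquad
t_3(1-y_2)\ge(1-t_3)(b_1\delta-z_1),\qquad
y_2\ge t_1\Big(\frac{f_2}{t_1}\delta-z_1\Big).
\]
Let $m=1$ if $\omega_1=a_1$, and $m=2$ otherwise. If $\delta>0$, then $y\in\operatorname{int}T$ and $y_m<1$, so \eqref{strips} applies. If $\delta\le0$, then $y\in S_2$, because $b_1$ and $f_2/t_1$ are at most $\omega_1$. Thus $K\subseteq S_m\cup S_{m+1}$.

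In the lattice coordinates $(x_m,x_{m+1})$, this says that $K$ misses the four sets $c+O_c$ of Lemma~\ref{square}. Separating $K$ from each of them gives inequalities \eqref{four}, and the rest of that proof shows that $\psi_K$ is $Q$-valid. Finally, $1+x_1/\omega_1\ge0$ on $T$. Otherwise $\psi_K$ would vanish on an open set, and the two strips would cover a two-dimensional cone. So we may take $\phi_1=\psi_K$.
\end{proof}

\begin{lemma}\label{Omega}
$\Omega\ge2+2\sqrt2$ for every $f\in T$.
\end{lemma}

\begin{proof}
For $0<\theta<1$ we have
\[
h(\theta):=\frac{1+\theta}{1-\theta}+\frac1\theta=\frac{\theta+1/\theta}{1-\theta}
=2+\frac{2\theta}{1-\theta}+\frac{1-\theta}{\theta}\ge2+2\sqrt2 .
\]
We first bound $F=b_1+a_2+a_3\le\Omega$ on the polygon $\{f\in T:a_1\le b_1\}$. Put $u=(1-f_2)/(1-t_3)$, so that $b_1=t_3u$ and $a_2=u/t_2$. From $f_2\le t_1a_1\le t_1t_3u$ we get $u\ge1/(1-p_3)$. From $t_3a_3\ge f_1=1-p_1a_1\ge1-(1-t_2)t_3u$ we get
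\begin{equation}\label{F}
F\ge\Big(t_3+t_2+\frac1{t_2}-1\Big)u+\frac1{t_3}.
\end{equation}
As $F$ is affine in $f$, we may assume that $f$ is a vertex of the polygon. Then $f$ lies on the boundary of $T$, and so has a nonpositive coordinate.

Case 1: $f_1\le0$. Then $t_3u\ge a_1\ge1/(1-t_2)$, and \eqref{F} gives $F\ge(t_2+1/t_2)t_3u\ge h(t_2)$.

Case 2: $f_2\le0$. Then $u\ge1/(1-t_3)$, and \eqref{F} gives $F\ge(1+t_3)u+1/t_3\ge h(t_3)$.

Case 3: $f_3\le0$. Then $a_3\ge1/p_3$, so $F\ge(1+p_3)u+1/p_3\ge h(p_3)$.

By cyclic symmetry, the lemma holds whenever $a_i\le b_i$ for some $i$. On the remaining polygon $\{f\in T:a_i\ge b_i\text{ for all }i\}$, the function $\Omega$ is affine. This polygon contains no vertex of $T$, since $a_i<0<b_i$ at $v_i$. So each of its vertices has $a_i=b_i$ for some $i$ and is already covered.
\end{proof}

\begin{lemma}\label{lower}
$\alpha_Q\ge(1+t)/(1+t^2)$ for every rational $t\in(0,1)$.
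\end{lemma}

\begin{proof}
We first show that no MLF quadrilateral $B$ contains points $y^1,y^2,y^3\in T$ with $y^i_i>1$ for all $i$. Suppose that $B$ does. By \eqref{chain} and \eqref{T}, $y^i_{i+1}<0<y^i_{i+2}$. Since $e_1$ is not interior to $B$, some nonzero form $\beta x_2+\gamma x_3$ is nonnegative on $B$. Evaluation at $y^3$ shows that $\beta$ or $\gamma$ is positive. Evaluation at $y^2$ then gives $\beta>0$. Evaluation at $y^1$, where $x_2+x_3<0$, gives $\gamma>\beta$. Repeating this at $e_2$ and $e_3$ places $B$ inside a triangle of the form \eqref{T}, which contradicts maximality.

Now take $(t_1,t_2,t_3)=(\eta,1-\eta,t)$ with $\eta>0$ small and rational. Choose a rational $f\in\operatorname{int}T$ with $f_1>1$, and use the three rays $r_i=v_i-f$. Then $s_1+s_2+s_3\ge1$ on $R$. We have $v_i=(e_i-t_ie_{i+1}+t_it_{i+1}e_{i+2})/(1-p_i)$, as well as $f_1\le1/(1-\eta^2)$ and $-\eta f_1\le f_2\le0$. So, as $\eta\to0$,
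\[
f\to e_1,\qquad v_1\to e_1,\qquad v_2\to\frac{(t,1,-1)}{t},\qquad v_3\to\frac{(-t,0,1)}{1-t}.
\]
Hence $e_1=(1-\mu)v_1+\mu v_2$ and $e_3=\nu v_1+(1-\nu)v_3$, where $\mu,\nu\in(0,1)$, $\mu\to0$ and $\nu\to t$.

Let $B$ be an MLF quadrilateral with $f$ in its interior, and write $\psi_j=\psi_B(r_j)$. Since $e_1$ and $e_3$ are not interior to $B$, convexity of $\psi_B$ gives
\[
\psi_1+\mu\psi_2\ge1,\qquad \nu\psi_1+(1-\nu)\psi_3\ge1 .
\]
By the first paragraph, for $j=2$ or $j=3$ we have $x_j\le1$ on $B\cap[f,v_j]$. Therefore
\[
\psi_2\ge\frac1t-o(1)\qquad\text{or}\qquad\psi_3\ge\frac1{1-t}-o(1),
\]
with error terms independent of $B$. Once $\nu\mu\le t^2$, either alternative gives
\[
\nu\psi_1+t^2\psi_2+(1-\nu)\psi_3\ge1+t-o(1).
\]
So $Q$ contains the point $(\nu,t^2,1-\nu)/(1+t-o(1))$, whose coordinate sum tends to $(1+t^2)/(1+t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
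As in Section 3.2, the upper bound needs proof only for the triangles \eqref{T}. By Lemmas \ref{better} and \ref{Omega}, every $x\in T$ satisfies
\[
\sum_i\frac{\omega_i}{\Omega}\phi_i(x-f)\le1+\frac{x_1+x_2+x_3}{\Omega}\le1+\frac1{2+2\sqrt2}=\frac{1+\sqrt2}{2}.
\]
Hence $\frac{1+\sqrt2}{2}\psi_T$ is $Q$-valid. Letting $t\to\sqrt2-1$ in Lemma~\ref{lower} gives the matching lower bound.
\end{proof}

\section{Conclusions}

The factor 1.5 for the quadrilateral closure, and with it the factor 1.71, follows from one perturbation argument, a symmetric choice of coordinates and the inequality $u+1/u\ge2$. A different choice of auxiliary sets in the same coordinates yields the exact worst-case factor $(1+\sqrt2)/2$. We have not addressed the corresponding factor for the triangle closure.

\end{document}
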